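\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Static Quantization of Polar Decoders: Polynomial Convergence with Monotone Rounding and Uncomputable Rates without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study successive cancellation decoding of polar codes when one fixed odd quantizer with finitely many levels is applied after every operation. For every nondecreasing quantizer and every binary-input memoryless symmetric channel, we show that the best rate at block length $N$ is within $O(N^{-c})$ of a threshold, where $c>0$ depends only on the number of levels. A strong converse holds, and a single algorithm computes the threshold from rational data. Without monotonicity, both polynomial convergence and computability can fail. Take any finite-output symmetric channel with rational transition probabilities and capacity strictly between $0$ and $1$, and use the exact check-node rule. We construct a quantizer, with arbitrarily small rounding error below an arbitrarily high saturation level, whose threshold is an uncomputable real number. For quantizers of this accuracy it is also undecidable whether the threshold is zero or close to capacity.
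\end{abstract}

\section{Introduction}

Polar codes achieve the capacity $I(W)$ of every Binary-input Memoryless Symmetric (BMS) channel $W$ under Successive Cancellation (SC) decoding \cite{Arikan}. At block length $N$ the error probability is roughly $2^{-\sqrt N}$ \cite{AT}, and the gap to capacity is polynomially small in $N$ \cite{GX,HAU}. These results assume exact arithmetic. The decoder combines log-likelihood ratios (LLRs) by addition and by the check-node rule
$$
a\boxplus b\triangleq\ln\frac{e^{a+b}+1}{e^a+e^b}.
$$
An implementation has to round each result. Hassani and Urbanke \cite{HU} model the rounding by an odd function $Q$ with finite range. When the all-zero word is sent, the messages evolve as
\begin{equation}\label{eq:de}
Y^-=Q(Y\boxplus Y'),\qquad Y^+=Q(Y+Y'),
\end{equation}
where $Y'$ is an independent copy of $Y$. Let $C(W,Q)$ be the largest rate at which this decoder is reliable. Two questions arise:
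\begin{enumerate}
\item Can $C(W,Q)$ be calculated?
\item How long must a code be for its best rate to come close to $C(W,Q)$?
\end{enumerate}

For the three-level decoder, which keeps only signs, the first question is answered in \cite{HU} by converging upper and lower bounds. Inan and Telatar \cite{IT} improved that calculation and found the exact error exponent. They also gave lower bounds for $D$-level schemes that imitate three levels, and proved a weak form of polarization for all increasing quantizers, static or dynamic. They point out the difficulty of bounding the achievable rate with more than three levels. For the min-sum decoder without saturation, separate achievability and converse thresholds are given in \cite{CTS}. Three-level list decoders are studied in \cite{NCL}.

We answer both questions for static quantizers. Our results are as follows:
\begin{itemize}
\item[(i)] If $Q$ is nondecreasing, the best rate at length $N$ is $C(W,Q)+O(N^{-c})$, uniformly in $W$. Below this window there are codes with block error probability at most $2^{-N^\beta}$, and above it every code fails with probability at least $1-2^{-N^\beta}$. One algorithm computes $C(W,Q)$ from rational $W$ and $Q$. The same holds with the min-sum rule (Theorem \ref{thm:mono}).
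\item[(ii)] Let $W$ have finitely many outputs, rational transition probabilities and $0<I(W)<1$. With the exact rule $\boxplus$, there are arbitrarily accurate non-monotone quantizers for which $C(W,Q)$ is uncomputable. Their finite-length rates converge, but with no computable bound on the speed (Theorem \ref{thm:unc}(i)).
\item[(iii)] In the same setting, no algorithm distinguishes $C(W,Q)=0$ from $C(W,Q)\ge R$, for any fixed $0<R<I(W)$ (Theorem \ref{thm:unc}(ii)).
\end{itemize}
The exponent $c$ is not explicit, and we do not treat dynamic quantizers. The quantizers in (ii) and (iii) are built for the purpose and have very many levels.

Like \cite{BGNRS}, the proof of (i) passes from local behavior to a global rate. The martingale used there is not available here, because quantization loses information and can destroy a perfect channel. Uncomputable rates are known for channels with memory \cite{EP}. In (ii) the channel may be a fixed binary symmetric channel, and the computation takes place in the rounding errors. We borrow the idea of checking a guessed counter computation with exponentially small probabilities from \cite{Freivalds,CL}, and restoration by majority votes from \cite{vN}.

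\section{Notation}

Elements of $\{+,-\}$ are called steps. Words of steps are written in boldface, and $+^k$ is the word of $k$ plus steps. Throughout, $N=2^n$, $\log$ has base $2$, and $\Bin(m,p)$ is a binomial random variable. We put $a\wedge b\triangleq\min\{a,b\}$, $\sign(0)\triangleq0$ and $\clip_\Lambda(x)\triangleq\sign(x)(|x|\wedge\Lambda)$. The min-sum rule replaces $a\boxplus b$ by $\sign(ab)(|a|\wedge|b|)$.

We write $\Pr$ for probabilities over the channel noise, and $\bP,\E$ for those over independent uniform steps $S_1,S_2,\ldots$ A channel is \emph{rational} if it has finitely many outputs and rational transition probabilities. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

\section{Static Quantizers and Their Rates}

\begin{definition}[Quantizer]
A quantizer is an odd function $Q:[-\infty,\infty]\to\mathbb R$ that is constant on each interval of a finite partition. Its values are its $D=2d+1$ \emph{levels}. It is \emph{monotone} if it is nondecreasing, and \emph{rational} if its levels and breakpoints are rational.
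\end{definition}

Every static admissible procedure of \cite{IT} is a monotone quantizer.

\begin{example}
For an integer $\Lambda\ge2$ and $\Delta=1/\Lambda$, the quantizer
$$
Q_\Lambda(x)\triangleq\sign(x)\bigl(\Delta\lceil|x|/\Delta\rceil\wedge\Lambda\bigr)
$$
rounds away from zero and saturates at $\Lambda$.
\end{example}

Let $L$ be the channel LLR. Starting from $Q(L)$ and applying \eqref{eq:de} along a word $\bs s$ of length $n$ gives a message $Y^{\bs s}$. It is the root of a binary tree with $N$ independent leaves. Let $p^{\bs s},z^{\bs s},m^{\bs s}$ be the probabilities that it is positive, zero and negative. Along $S_1\cdots S_n$ these become random variables $P_n,Z_n,M_n$.

A code is any set of words of length $n$, which index the information bits. The decoder decides by the sign of the message and tosses a fair coin at zero. By symmetry we may assume that the all-zero word is sent. A block error then occurs exactly when the decision based on $Y^{\bs s}$ is wrong for some information word $\bs s$.

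\begin{definition}[Rates]
$R_N(W,Q)$ is the largest rate of a code of length $N$ with block error probability at most $1/4$. The threshold $C(W,Q)$ is the supremum of the rates attained, for all large $N$, by codes whose block error probability tends to zero.
\end{definition}

The argument for the next lemma is taken from \cite{HU,IT}. It does not use monotonicity.

\begin{lemma}\label{lem:Z}
For every quantizer, $Z_n$ is a submartingale with an almost sure limit $Z_\infty\in\{0,1\}$. Let $\gamma\triangleq\bP(Z_\infty=0)$. Then $\E[1-Z_n]$ decreases to $\gamma$, and
$$
C(W,Q)\le\liminf R_N\le\limsup R_N\le\gamma.
$$
\end{lemma}
\begin{proof}
Since $Q(0)=0$, we have $z^-\ge2z-z^2$ and $z^+\ge z^2$. So $Z_n$ is a bounded submartingale. Infinitely many steps are $-$, which forces $Z_\infty\ge2Z_\infty-Z_\infty^2$. Finally, a code with error probability at most $1/4$ uses only words with $z^{\bs s}\le1/2$.
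\end{proof}

We also need a version of the bootstrapping argument of \cite{AT} that controls the time of failure. Let $\bs h$ be a word of length $\ell$. Call a $[0,1]$-valued process $\varepsilon_t$ \emph{$\bs h$-contracting} if $\varepsilon_{t+1}\le2\varepsilon_t$ always, and $\varepsilon_{t+\ell}\le(2^\ell\varepsilon_t)^2$ whenever $S_{t+1}\cdots S_{t+\ell}=\bs h$.

\begin{lemma}\label{lem:boot}
Let $0<\eta<1$ and $\beta_\ell\triangleq2^{-\ell-2}/\ell$. There is a stopping time $\tau$, defined from $\bs h$, $\eta$ and the steps alone, with
$$
\bP(\tau<\infty)\le\eta,\qquad\bP(\tau=t)\le2^{-\beta_\ell t},
$$
and the following property. If $\varepsilon_t$ is $\bs h$-contracting and $\log(1/\varepsilon_0)\ge9/(\beta_\ell^2\eta)$, then
$$
\log(1/\varepsilon_t)\ge\tfrac14\beta_\ell\eta\,2^{\beta_\ell t}\quad\text{for all }t<\tau.
$$
\end{lemma}

The proof is in Appendix \ref{pf:boot}. Since the steps are independent, the lemma can be applied from any stopping time.

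\section{Monotone Case}

In this section $Q$ is monotone, and $\boxplus$ may be either the exact rule or the min-sum rule. For both, the sign of $a\boxplus b$ is $\sign(ab)$. Its magnitude is nondecreasing in $|a|$ and $|b|$, and is at most $|a|\wedge|b|$.

\subsection{Traps}

Call a level $a>0$ \emph{stable} if $Q(a\boxplus a)\ge a$. Then $Q(2a)\ge Q(a)\ge a$. The iterates of $x\mapsto Q(2x)$ started at $a$ are therefore nondecreasing. Within $d-1$ iterations they reach a level $b(a)$ with $Q(2b(a))=b(a)$.

\begin{definition}[Trap]
A positive trap is the set of levels in $[a,b(a)]$, for a stable level $a$. The zero trap is $\{0\}$.
\end{definition}

\begin{lemma}\label{lem:heal}
For every trap $\cT$, the process $\Pr(Y^{S_1\cdots S_t}\notin\cT)$ is $\bs h$-contracting, where $\bs h$ is one $-$ followed by $+^{d+1}$.
\end{lemma}
\begin{proof}
By the union bound, two facts suffice. First, $\cT$ is closed under both operations. Second, the root of the tree of $\bs h$ lies in $\cT$ whenever all leaves but one do. Both are clear for the zero trap.

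For a positive trap write $b=b(a)$. If $x,y\in\cT$, then
$$
a\le Q(a\boxplus a)\le Q(x\boxplus y)\le Q(x+y)\le Q(2b)=b.
$$
Now follow the path from the exceptional leaf to the root. After the minus step, the magnitude on this path is at most $Q(b)\le b$, and it stays at most $b$. After $d-1$ plus steps, every node off the path equals $b$. The next plus step makes the value on the path nonnegative. The last one makes it at least $Q(b)\ge Q(a)\ge a$.
\end{proof}

\begin{lemma}\label{lem:access}
For every distribution on the levels and every $\epsilon>0$, some word leads to a distribution that gives a trap probability greater than $1-\epsilon$.
\end{lemma}
\begin{proof}
If some word leads to $z>0$, append minus steps. Since $1-z^-\le(1-z)^2$, this approaches the zero trap. Assume from now on that no word leads to $z>0$.

Suppose the support contains $x>0$ and $y<0$. Take $k\ge1$ with $2^k\ge d$. In the tree of $-^k$, let $v_j$ be the root value when the first $j$ leaves equal $y$ and the others equal $x$, for $0\le j\le2^k$. Each $v_j$ has positive probability, so it is nonzero and has sign $(-1)^j$. The magnitudes $|v_j|$ are monotone in $j$ and take at most $d$ values. Hence $v_{j+1}=-v_j$ for some $j$. A plus step then gives $z>0$, a contradiction.

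So the support has one sign, and it is positive after a minus step. Under further minus steps its minimum evolves by the nondecreasing map $x\mapsto Q(x\boxplus x)$. The minimum thus settles at a stable level $a$. From then on $\Pr(Y>b(a))<1$. Each minus step replaces this probability by at most its square, since one input at most $b(a)$ forces an output at most $b(a)$.
\end{proof}

\subsection{Speed of Convergence and Calculation of the Rate}

\begin{theorem}\label{thm:mono}
For every $D$ there are $K,c,\beta>0$ with the following property. Let $Q$ be a monotone quantizer with at most $D$ levels, used with the exact or the min-sum rule. Let $W$ be any BMS channel and $C=C(W,Q)$. Then $C=\gamma$, and for all $N\ge K$:
\begin{itemize}
\item[(i)] Some code of rate at least $C-KN^{-c}$ has block error probability at most $2^{-N^\beta}$.
\item[(ii)] Every code of rate at least $C+KN^{-c}$ has block error probability at least $1-2^{-N^\beta}$.
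\item[(iii)] $0\le\E[1-Z_n]-C\le KN^{-c}$.
\end{itemize}
Moreover, one algorithm computes $C(W,Q)$ to any requested accuracy from a rational $W$ and a rational monotone $Q$.
\end{theorem}

\begin{proof}
Put $\ell=d+2$. Say that a distribution is \emph{captured} by a trap if the mass outside the trap is less than $2^{-18/\beta_\ell^2}$. This is an open condition, and each word acts continuously on the simplex of distributions. By Lemma \ref{lem:access} and compactness, there is an $n_1$ such that every distribution is captured after some word of length at most $n_1$. The waiting time for capture therefore exceeds $jn_1$ with probability at most $(1-2^{-n_1})^j$, from every starting distribution.

Wait for capture, and then start the stopping time $\tau$ of Lemma \ref{lem:boot} with $\eta=1/2$. If $\tau$ is finite, wait for capture again and repeat. Almost surely one attempt never ends. Let $\tau^*$ be its starting time and $\cT^*$ its trap.

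Let $\mu_1$ be the supremum, over starting distributions, of the expectation of $2^{2c\cdot(\text{waiting time})}$. Let $\mu_2=\E[2^{2c\tau};\tau<\infty]$. Summing over the number of failed attempts gives
$$
\E\,2^{2c\tau^*}\le\sum_{j\ge0}\mu_1^{j+1}\mu_2^{\,j}\triangleq K_0.
$$
As $c\to0$, we have $\mu_1\to1$ and $\mu_2\to\bP(\tau<\infty)\le1/2$. So $K_0<\infty$ for some $c\in(0,1/2]$, and $\bP(\tau^*>n/2)\le K_0N^{-c}$.

On $\{\tau^*\le n/2\}$, Lemmas \ref{lem:boot} and \ref{lem:heal} bound the mass outside $\cT^*$ at time $n$ by $\theta_N$, where
$$
\log(1/\theta_N)=\tfrac18\beta_\ell N^{\beta_\ell/2}.
$$
The trap $\cT^*$ is positive exactly when $Z_\infty=0$. Therefore
\begin{align}
\bP(1-P_n\le\theta_N)&\ge\gamma-K_0N^{-c},\label{eq:good}\\
\bP(1-Z_n\le\theta_N)&\ge1-\gamma-K_0N^{-c}.\label{eq:bad}
\end{align}

The words in \eqref{eq:good} form a code with error probability at most $N\theta_N$. With Lemma \ref{lem:Z}, this gives $C=\gamma$ and (i). A code of rate at least $\gamma+(K_0+1)N^{-c}$ contains at least $\sqrt N$ of the words in \eqref{eq:bad}. Except with probability $N\theta_N$, all of these are decided by coin tosses. Its success probability is thus at most $N\theta_N+2^{-\sqrt N}$, which gives (ii). Part (iii) follows from \eqref{eq:bad}. In each case we take $\beta=\beta_\ell/4$ and $K$ large.

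The constants depend on $Q$ only through the two operation tables on its ordered levels. For each $D$ there are finitely many such tables.

For the algorithm, note that the tables and the law of $Q(L)$ can be computed. The only issue is comparison with a rational breakpoint $t\ge0$. For rational $a,b>0$, the exact rule gives $a\boxplus b=t$ only if $e^{a+b}+1=e^{a+t}+e^{b+t}$. This is impossible because $e$ is transcendental. For the same reason, no nonzero finite channel LLR is rational.

The numbers $\E[1-Z_n]$ are computable upper bounds that tend to $\gamma$. For $\eta=1/j$, $j\ge2$, count the words of length $n$ for which some positive trap meets the starting condition of Lemma \ref{lem:boot}. Their fraction, multiplied by $1-\eta$, is a lower bound on $\gamma$. It tends to $(1-\eta)\gamma$. Search over $n$ and $j$ until the two bounds are close enough.
\end{proof}

Evaluating $\E[1-Z_n]$ takes $O(D^2N)$ arithmetic operations. For fixed $D$, accuracy $\delta$ therefore costs a number of operations polynomial in $1/\delta$.

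\subsection{Uniform Quantizers}

The direction of rounding has a large effect on the threshold.

\begin{corollary}\label{cor:nearest}
If a monotone $Q$ has no stable level, then $C(W,Q)=0$ for every $W$. With the exact rule, this applies to rounding to the nearest multiple of $\Delta$ with finite saturation, whenever $\Delta\le1.2$.
\end{corollary}
\begin{proof}
Without a stable level there is only the zero trap. We have $x\boxplus x=\ln\cosh x$, and $x-\ln\cosh x$ increases. So nearest rounding has a stable level only if $\ln\cosh\Delta\ge\Delta/2$. For $u=e^{\Delta/2}$ this reads $u^3\ge u^2+u+1$, which requires $\Delta>1.21$.
\end{proof}

Rounding away from zero behaves differently.

\begin{lemma}\label{lem:near}
With the exact rule, $C(W,Q_\Lambda)\to I(W)$ as $\Lambda\to\infty$, for every finite-output BMS channel $W$.
\end{lemma}

A statement of this kind appears in \cite[Theorem 1(ii)]{HU}. In view of Corollary \ref{cor:nearest}, we prove the version we need in Appendix \ref{pf:near}.

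\section{Non-Monotone Case}

From now on $\boxplus$ is the exact rule.

\begin{theorem}\label{thm:unc}
Let $W$ be a rational BMS channel and $0<R<I(W)<1$. For every sufficiently large integer $\Lambda$, the class of rational quantizers with
\begin{equation}\label{eq:acc}
\sup_x|Q(x)-\clip_\Lambda(x)|\le2/\Lambda
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] It contains a $Q$ for which $C(W,Q)\ge R$ and $C(W,Q)$ is not computable. For this $Q$, $R_N\to C(W,Q)$, but $|R_N-C(W,Q)|$ is not bounded by any computable sequence tending to zero.
\item[(ii)] An algorithm turns any counter machine into a $Q$ in the class such that $C(W,Q)=0$ if the machine halts on input $0$, and $C(W,Q)\ge R$ otherwise.
\end{itemize}
\end{theorem}

A counter machine has finitely many nonnegative integer counters, the first of which holds the input. It can increment a counter, decrement a nonzero counter, branch on whether a counter is zero, or halt. Halting on input $0$ is undecidable, and some fixed machine has an undecidable set of halting inputs \cite{Minsky}.

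Our decoder first imitates $Q_\Lambda$ while collecting random bits in its low-order digits. It then starts a \emph{verifier}, which reads the random steps as guesses of a computation. The verifier corrects errors until it sees a valid halting computation.

Fix $\Lambda$ with $C(W,Q_\Lambda)>R$, and put $\Delta=1/\Lambda$. Fix a rational $R'$ with $R<R'<C(W,Q_\Lambda)$, and $0<\eta\le1/3$ with $(1-\eta)^2R'\ge R$.

\subsection{From Tables to Quantizers}

\begin{definition}[Table]
A table has a finite set of symbols, with an involution $\sigma\mapsto-\sigma$ whose only fixed point is $0$. It has two partial operations that satisfy, whenever one side is defined,
\begin{align*}
f(\sigma,\sigma')&=f(\sigma',\sigma)=-f(-\sigma,-\sigma'),\\
g(\sigma,\sigma')&=g(\sigma',\sigma)=-g(-\sigma,\sigma').
\end{align*}
It also has an odd \emph{nominal value} $v$, taking values among the levels of $Q_\Lambda$, with
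\begin{equation}\label{eq:nominal}
\begin{split}
|v(f(\sigma,\sigma'))-\clip_\Lambda(v(\sigma)+v(\sigma'))|&\le\Delta,\\
|v(g(\sigma,\sigma'))-v(\sigma)\boxplus v(\sigma')|&\le\Delta.
\end{split}
\end{equation}
The levels of $Q_\Lambda$ are themselves symbols, called input symbols, and $v$ is the identity on them.
\end{definition}

\begin{lemma}\label{lem:realize}
From a table one can compute a rational quantizer $Q$ satisfying \eqref{eq:acc}, and an odd injection $\lambda$ from symbols to rationals, such that
\begin{align*}
Q(L)&=\lambda(Q_\Lambda(L)),\\
Q(\lambda(\sigma)+\lambda(\sigma'))&=\lambda(f(\sigma,\sigma')),\\
Q(\lambda(\sigma)\boxplus\lambda(\sigma'))&=\lambda(g(\sigma,\sigma'))
\end{align*}
for all channel LLRs $L$ and all defined entries. For each pair $\pm\sigma\ne0$ of nominal value zero, we may prescribe which member has $\lambda>0$.
\end{lemma}
\begin{proof}
Introduce one variable $\lambda_i$ for each pair $\pm\sigma\ne0$. Restrict it to the open interval on which $|\lambda-v|<\Delta/4$ and the sign is as required. The symmetries force $f(\sigma,-\sigma)=g(0,\sigma)=0$, in agreement with $Q(0)=0$. The other arguments at which $Q$ is specified are among
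$$
\pm\lambda_i,\quad\pm2\lambda_i,\quad\pm\lambda_i\pm\lambda_j\ (i<j),\quad\pm(\lambda_i\boxplus\lambda_j)\ (i\le j).
$$
These are distinct nonconstant analytic functions. On an open dense set, their values differ from each other, from $0$ and from all channel LLRs. A rational point in this set can be found by search, since strict inequalities can be verified numerically.

Surround these values symmetrically by disjoint rational intervals of length less than $\Delta/4$ that avoid $0$ and the channel LLRs. On each interval that belongs to a defined entry, let $Q$ take the required value. The symmetries of the table make this consistent and odd. Elsewhere put $Q=\lambda\circ Q_\Lambda$. Both $\clip_\Lambda$ and $\boxplus$ are $1$-Lipschitz in each argument. By \eqref{eq:nominal}, the error in \eqref{eq:acc} is at most $\Delta+4(\Delta/4)$.
\end{proof}

\subsection{The Verifier}

Choose an absolute constant $B=2^k\ge64$ so large that
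\begin{equation}\label{eq:B}
\begin{split}
\Pr(\Bin(B,0.4)\ge B/2)&\le B^{-17},\\
\Pr(\Bin(B,0.6)\ge3B/4)&\le B^{-17},\\
\Pr(\Bin(B-2,0.9)\ge3B/4+2)&\ge0.9,\\
\Pr(\Bin(B,10^{-6})\ge3)&\ge10^{-6}.
\end{split}
\end{equation}
Put $J=64B(B-1)$. There is a symmetric map $\xi:\mathbb Z_{2J}^2\to\{1,\ldots,J\}$ such that $(r+r',\xi(r,r'))$ is uniform when $(r,r')$ is uniform. Indeed, the $2J$ ordered pairs with a given sum include either no diagonal pair or two. They can therefore be split into $J$ classes of size two, each invariant under swapping.

\emph{Symbols.} The verifier works in \emph{rounds} of $k$ steps, so a round is a tree with $B$ leaves. All its symbols have nominal value zero. A nonzero symbol consists of a sign, a control state, the steps taken so far in the round, a \emph{coin} in $\mathbb Z_{2J}$, and a multiset of \emph{records}. A record is a bit vector of fixed length. At the start of a round the multiset contains one record. The control state depends only on the past steps, so any two nonzero symbols that meet agree on it.

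\emph{One step.} Signs combine as in the three-level decoder. A minus step multiplies them, and a plus step takes the sign of their sum. If the result is zero, the output is the symbol $0$. Otherwise the output carries the union of the multisets, and the sum of the coins, of its nonzero inputs.

\emph{End of a round.} The $k$th step also updates the control state, clears the stored steps, and applies one of three rules.
\begin{itemize}
\item If at least three of the $B$ records are missing, the output is $0$.
\item If one or two are missing, the output is $0$ when at least $3B/4$ records have their \emph{alarm} bit set. Otherwise the new record is all zero.
\item If none is missing, the new record is computed as follows.
\end{itemize}

\emph{Registers.} A record has an alarm bit, a \emph{valid} bit, and further bits called registers. The \emph{value} of a bit is the probability that the message is nonzero with this bit set. In each round, every register $x$ undergoes one of the assignments
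$$
x\leftarrow1,\qquad x\leftarrow\theta\tilde x,\qquad x\leftarrow\psi(x)\triangleq2x-x^2,
$$
where $\tilde x$ is a register and $\theta\in\{1,1/8,1/64\}$. The default is $x\leftarrow x$.

To implement them, apply $\xi$ to the coins of the two inputs. Use the result to draw two of the $B$ records without replacement, together with a uniform number in $\{1,\ldots,64\}$. For $\theta\tilde x$, keep the bit $\tilde x$ of the first record with probability $\theta$, and output zero otherwise. For $\psi(x)$, take the OR of the two bits $x$.

\emph{Control.} The last two steps of a round give a command. It is \textsf{reset} for $--$, \textsf{go} for $+-$, and \textsf{wait} otherwise. The registers are $x_0,y,y'$ and a pair $x_j,x_j'$ for each counter $j\ge1$. The values $x_j=64^{-a}$ and $x'_j=64^{-b}$ stand for the count $a-b$.
\begin{itemize}
\item Initially, each \textsf{wait} performs $x_0\leftarrow x_0/64$. The number of these commands is the \emph{input}. The first other command acts as a \textsf{reset}.
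\item A \textsf{reset} interrupts any activity. It performs $x_1\leftarrow x_0$, sets the other counter registers and the valid bit to $1$, and returns to the first instruction.
\item An increment performs $x_j\leftarrow x_j/64$. A decrement performs $x_j'\leftarrow x_j'/64$.
\item At a branch, \textsf{go} guesses ``zero'' and loads $(y,y')\leftarrow(x_j,x_j'/8)$. The command \textsf{wait} guesses ``nonzero'' and loads $(y,y')\leftarrow(x_j'/8,x_j)$. Each further \textsf{wait} applies $\psi$ to $y$ and $y'$. The next \textsf{go} is a \emph{check}, after which the control follows the guessed branch.
\item At a halt instruction, the control waits for a \textsf{reset}.
\end{itemize}

Say that a bit \emph{wins} if it is set in more than $B/2$ records. At a check, the new valid bit is set exactly when the valid bit and $y$ win and $y'$ does not. In other rounds without a reset, it is set exactly when the valid bit wins. The new alarm bit is set exactly when the alarm bit wins, or the round began at a halt instruction and the valid bit wins.

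In the \emph{input-free} version, a reset performs $x_1\leftarrow1$ instead, and the input is regarded as $0$. All these rules have the symmetries required of a table.

\emph{Starting condition.} Let $\omega_t=-15$ if round $t$ begins with $++$, and $\omega_t=1$ otherwise. These variables are independent with mean $-3$. By the strong law there is an integer $A\ge0$ such that
$$
\cE\triangleq\Bigl\{\sum_{j<t}\omega_j\le A-2t\text{ for all }t\ge0\Bigr\}
$$
has probability at least $1-\eta$. Since $k\ge6$, the event $\cE$ is independent of the commands. Put $\zeta=B^{-A-18}$.

At the start, every nonzero symbol has the initial control state, all registers set, and the valid and alarm bits cleared. The start is \emph{proper} if $0$ has positive probability and
\begin{equation}\label{eq:proper}
\Pr(\text{sign}=+,\ \text{coin}=r)\ge\frac{1-\zeta}{2J}\quad\text{for every }r.
\end{equation}

\begin{lemma}\label{lem:verifier}
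After a proper start, the following hold almost surely.
\begin{itemize}
\item[(i)] If $Z_\infty=0$, then $1-P_n\le N^{-2}$ for all large $n$.
\item[(ii)] On $\cE$, we have $Z_\infty=0$ if and only if the machine does not halt on the input.
\item[(iii)] In the input-free version, $Z_\infty=1$ if the machine halts.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{pf:verifier}.

\subsection{Obtaining Coins from the Channel}

The decoder is deterministic, so its coins must come from the noise. We collect them with \emph{history symbols}, which remember as much as the symmetries of a table allow.

At depth zero the history symbols are the input symbols. At later depths, $f(\sigma,\sigma')$ is the unordered pair $\{\sigma,\sigma'\}$, or $0$ if $\sigma'=-\sigma$. Similarly, $g(\sigma,\sigma')$ is this pair up to negating both entries, or $0$ if an entry is $0$. Nonzero history symbols are also labeled by their word. Negation is defined by the symmetries of a table. Nominal values are computed by the decoder with quantizer $Q_\Lambda$.

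Call a word \emph{ready} if it has the following three properties.
\begin{itemize}
\item It ends with $\Lambda^2$ minus steps.
\item Its history symbol is $0$ with positive probability.
\item Its history symbols with $v>0$ can be split into $2J$ classes, each of probability at least $(1-\zeta)/(2J)$.
\end{itemize}

\begin{lemma}\label{lem:ready}
The sequence $S_1S_2\cdots$ has a ready prefix with probability at least $C(W,Q_\Lambda)$.
\end{lemma}

The proof is in Appendix \ref{pf:ready}.

\subsection{Proof of Theorem \ref{thm:unc}}

Choose $T$ such that a ready prefix of length at most $T$ exists with probability at least $R'$. Our table uses history symbols until the first ready prefix, or until depth $T$ if there is none.

At the first ready prefix, replace the output $\sigma$ by a starting symbol of the verifier. Its sign is that of $v(\sigma)$, and its coin is the class of whichever of $\pm\sigma$ has $v>0$. If $v(\sigma)=0$, output $0$. This is a proper start.

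The replacement respects \eqref{eq:nominal}. Indeed, $x-\ln\cosh x\ge2\Delta-2\Delta^2\ge\Delta$ for $x\ge2\Delta$. So each minus step lowers the largest nominal magnitude by at least $\Delta$, until it is at most $\Delta$. The inputs of the last step of a ready word therefore have $|v|\le\Delta$.

If there is no ready prefix by depth $T$, continue on a separate copy of the nonzero levels of $Q_\Lambda$, now rounding toward zero. A run of $\Lambda^2$ minus steps then makes the message identically zero. Hence $Z_\infty=1$ almost surely on these paths.

This defines a finite table, computable from the machine. Let $Q$ be given by Lemma \ref{lem:realize}, with $\lambda>0$ on the verifier symbols of positive sign. By Lemma \ref{lem:verifier}(i), the words with $1-p^{\bs s}\le N^{-2}$ form codes of rate at least $\gamma-o(1)$. Their error probability is at most $1/N$. So Lemma \ref{lem:Z} gives
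$$
C(W,Q)=\lim R_N=\gamma.
$$

\emph{Part (ii).} Use the input-free version. If the machine halts, $\gamma=0$ by Lemma \ref{lem:verifier}(iii). Otherwise $\gamma\ge(1-\eta)R'\ge R$ by Lemma \ref{lem:verifier}(ii).

\emph{Part (i).} Take a machine with an undecidable set of halting inputs. Modify it to loop on all inputs below some $i_0$ with $2^{-i_0}\le\eta$. The verifier reads input $i$ with probability $2^{-i-1}$, so $\gamma\ge(1-\eta)^2R'\ge R$.

Let $\cG_i$ be the event that the verifier starts and reads input $i$. It depends on the first $T+k(i+1)$ steps, and its probability is a computable positive rational. Put $\gamma_i=\bP(\cG_i,\,Z_\infty=0)$. By Lemma \ref{lem:verifier}(ii), the ratio $\gamma_i/\bP(\cG_i)$ is at most $1/3$ if the machine halts on $i$. Otherwise it is at least $2/3$.

For $n\ge T+k(i+1)$, the submartingale property gives
$$
\gamma-\E[1-Z_n;\cG_i^c]\le\gamma_i\le\E[1-Z_n;\cG_i].
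$$
Both sides tend to $\gamma_i$, and both expectations are computable rationals. If $\gamma$ were computable, we could approximate $\gamma_i$ for any given $i$ and so decide halting. Hence $\gamma$ is not computable.

Finally, $R_N$ can be computed by enumerating codes and channel outputs. A computable bound on $|R_N-\gamma|$ that tends to zero would therefore make $\gamma$ computable. \hfill$\square$

\appendix

\subsection{Proof of Lemma \ref{lem:boot}}\label{pf:boot}

Write $\beta=\beta_\ell$ and $a_t=\log(1/\varepsilon_t)$. Cut the steps into consecutive blocks of length $\ell$. Let $k_t$ count the blocks completed by time $t$ that equal $\bs h$. Every step lowers $a_t$ by at most $1$, and a block equal to $\bs h$ gives $a_{t+\ell}\ge2(a_t-\ell)$. By induction,
\begin{equation}\label{eq:boot}
a_t\ge2^{k_t}\Bigl(a_0-\sum_{u<t}2^{-k_u}\Bigr).
\end{equation}

Let $\tau$ be the first $t$ with $2^{k_t}<\frac14\beta\eta2^{\beta t}$. We have
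$$
\E\,2^{-k_t}=(1-2^{-\ell-1})^{\lfloor t/\ell\rfloor}\le2\cdot2^{-2\beta t}.
$$
Markov's inequality gives $\bP(\tau=t)\le\frac12\beta\eta2^{-\beta t}$. Since $\sum_{t\ge0}2^{-\beta t}\le2/\beta$, we obtain $\bP(\tau<\infty)\le\eta$.

For $t<\tau$, the sum in \eqref{eq:boot} is at most $8/(\beta^2\eta)\le a_0-1$. Hence $a_t\ge2^{k_t}\ge\frac14\beta\eta2^{\beta t}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:near}}\label{pf:near}

Fix any $\eta\in(0,1)$. We apply Lemma \ref{lem:boot} three times, restarting time at each stage.

\emph{Stage 1.} Let $\Phi$ be the mean of $e^{-Y/2}$ over the channel noise. We have
\begin{align*}
e^{-(a\boxplus b)/2}&\le e^{-a/2}+e^{-b/2},\\
e^{-Q_\Lambda(x)/2}&\le2e^{-x/2}+e^{-\Lambda/2}.
\end{align*}
While $\Phi\ge e^{-\Lambda/4}$, it follows that $\Phi^-\le5\Phi$ and $\Phi^+\le3\Phi^2$. Let $\varepsilon_t=\Phi_t^{1/3}\wedge1$ until $\Phi_t$ first falls below $e^{-\Lambda/4}$, and $\varepsilon_t=0$ from then on. This process is contracting for the word $+$.

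For a fixed word, $\Phi$ tends to the Bhattacharyya parameter of the exact synthetic channel as $\Lambda\to\infty$. By polarization \cite{Arikan}, there is a depth at which a fraction at least $I(W)-\eta$ of the words meet the starting condition of Lemma \ref{lem:boot}, for all large $\Lambda$. From each such word, $\Phi$ falls below $e^{-\Lambda/4}$ with probability at least $1-\eta$. At that time, $\Pr(Y<\Lambda/4)\le e^{-\Lambda/8}$.

\emph{Stage 2.} Put $\varepsilon_t=\Pr(Y_t<\Lambda/4-t)$ for $t\le\Lambda/8$, and $\varepsilon_t=0$ afterwards. For $a,b\ge0$ we have $a\boxplus b\ge(a\wedge b)-\ln2$. So $\varepsilon_{t+1}\le2\varepsilon_t$.

In the tree of $+^5$, suppose all leaves but one are at least $\Lambda/8$. After three steps, the nodes off the exceptional path equal $\Lambda$. Two more steps bring the exceptional path to $\Lambda$ as well. The process is therefore $+^5$-contracting.

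For large $\Lambda$, Lemma \ref{lem:boot} applies. With probability at least $1-\eta$, at $t=\lfloor\Lambda/8\rfloor$ we have
\begin{equation}\label{eq:stage}
-\log\Pr(Y_t\le0)\ge\tfrac14\beta_5\eta\,2^{\beta_5\lfloor\Lambda/8\rfloor}.
\end{equation}

\emph{Stage 3.} Positive levels are closed under both operations and are at least $\Delta$. By the argument of Stage 2, $\Pr(Y_t\le0)$ is $+^\ell$-contracting for $\ell=\lceil2\log\Lambda\rceil+2$. Now $9/(\beta_\ell^2\eta)$ grows only polynomially in $\Lambda$. So \eqref{eq:stage} implies the starting condition when $\Lambda$ is large.

Altogether $\gamma\ge(I(W)-\eta)(1-\eta)^3$. Theorem \ref{thm:mono} gives $C(W,Q_\Lambda)=\gamma$, and the channel coding converse gives $C(W,Q_\Lambda)\le I(W)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:verifier}}\label{pf:verifier}

Here $t$ counts rounds. At the start of round $t$, let $p_t,z_t,m_t$ be the sign probabilities, let $\varepsilon_t=1-p_t$, and let $\alpha_t$ be the value of the alarm bit. Call a tree \emph{damaged} if one of its nodes, leaves included, is $0$ before the end-of-round rules are applied. Let $\delta_t$ be the probability of damage in round $t$.

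If all leaves are positive, there is no damage and the output is positive. So
\begin{equation}\label{eq:crude}
\delta_t\le B\varepsilon_t,\qquad\varepsilon_{t+1}\le B\varepsilon_t.
\end{equation}

\emph{Step 1: The coins stay uniform.} Put $\rho_t=\zeta B^{-2t}$. We claim that, on an enlarged probability space, each message can be marked \emph{fresh} with probability at least $1-\rho_t$, in the following sense. Given that it is fresh and nonzero, and given its sign and record, its coin is uniform. For $t=0$ this follows from \eqref{eq:proper}.

Mark the output of a round fresh if each half of its tree has at least three fresh leaves. Otherwise, two of the first four leaves of some half are not fresh. This has probability at most $12\rho_t^2\le\rho_{t+1}$.

Condition on the signs, records and marks of all leaves. These determine which records reach the root, and the sign of the output. If the output is nonzero, at most two records are missing. If it is also fresh, each half has a fresh leaf whose coin reaches the root. The coins of the two halves are then independent and uniform. Hence the new coin and $\xi$ are independent and uniform, which proves the claim.

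When the output is fresh and the tree is undamaged, the draws have the intended conditional law. Two leaves drawn without replacement from independent leaves are independent. Therefore each new register value satisfies
\begin{equation}\label{eq:noise}
|\text{new value}-\text{assigned value}|\le\delta_t+\rho_{t+1}.
\end{equation}

\emph{Step 2: On $\{Z_\infty=0\}$, we have $\alpha_t<0.6$ for every $t$.} Three zero leaves force a zero output. By \eqref{eq:B}, $z_t\ge10^{-6}$ therefore implies $z_{t+1}\ge10^{-6}$. So on $\{Z_\infty=0\}$ we have $z_t<10^{-6}$ for all $t$.

Let $q$ be the probability that a given quarter of the tree is damaged. Three damaged quarters force a zero output, so $q^3\le z_{t+1}$. A zero at one of the top three nodes also forces a zero output. Thus $\delta_t\le4q+z_{t+1}<0.05$.

Suppose $\alpha_t\ge0.6$ for some $t$. Then $\alpha_{t+1}\ge1-B^{-17}-\delta_t\ge0.9$, and the same bound holds in all later rounds. The output of a round is zero if one of the first two leaves is zero and at least $3B/4+2$ of the others carry the alarm. By \eqref{eq:B}, for all later $t$,
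$$
z_{t+1}\ge0.9(2z_t-z_t^2)\ge z_t.
$$
Also $z_t>0$, since $z_0>0$ and $z_{t+1}\ge z_t^B$. This contradicts $z_t\to0$.

\emph{Step 3: Without an alarm, errors decay.} Suppose a round begins with $++$ and exactly one leaf is not positive. If this leaf is zero, the first step absorbs it and one record is lost. If it is negative, the first step creates a zero, the second absorbs it, and two records are lost. In both cases the output is positive unless at least $3B/4$ of the other leaves carry the alarm. When $\alpha_t<0.6$, such a round gives
$$
\varepsilon_{t+1}\le B^2\varepsilon_t^2+B^{-16}\varepsilon_t.
$$
Together with \eqref{eq:crude}, this shows that in every round
\begin{equation}\label{eq:decay}
\alpha_t<0.6,\ \varepsilon_t\le B^{-18}\ \Longrightarrow\ \varepsilon_{t+1}\le B^{\omega_t}\varepsilon_t.
\end{equation}

We next check that $\varepsilon_t\to0$ on $\{Z_\infty=0\}$. With conditional probability $1/2$ a round begins with $+$, and its first step then has zero probability at least $2p_tm_t$. By the conditional Borel--Cantelli lemma, $p_tm_t\to0$. So the only possible limit points of $\varepsilon_t$ are $0$ and $1$.

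By \eqref{eq:crude}, $\varepsilon_t$ cannot jump from near $0$ to near $1$. It cannot tend to $1$ either, because a round beginning with $-$ has $p_{t+1}\ge m_t^B$. Thus $\varepsilon_t\to0$.

Step 2, \eqref{eq:decay} and the strong law now give $\varepsilon_t\le B^{-(3-o(1))t}$. Within round $t$ we have $1-P_n\le B\varepsilon_t$ and $N=O(B^t)$. This proves (i).

\emph{Step 4: Checks in exact arithmetic.} Define the \emph{ideal} register values by starting from $1$ and performing all assignments exactly. At a branch, a correct guess loads ideal values with $y'\le y/8$. A wrong guess loads values with $y\le y'/8$. We use the identity $1-\psi^j(x)=(1-x)^{2^j}$ and the inequality $(1-x/8)^8\ge1-x$.

For a wrong guess, $1-\psi^j(y')\le(1-\psi^j(y))^8$. So for every $j$,
\begin{equation}\label{eq:sound}
\psi^j(y)\le1/3\quad\text{or}\quad\psi^j(y')\ge2/3.
\end{equation}
For a correct guess, take the least $j$ with $\psi^j(y)\ge2/3$. If $j=0$, then $y'\le1/8$. Otherwise $1-\psi^j(y)>1/9$, and so $1-\psi^j(y')>9^{-1/8}>2/3$. In both cases,
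\begin{equation}\label{eq:complete}
\psi^j(y)\ge2/3\quad\text{and}\quad\psi^j(y')\le1/3.
\end{equation}

Call a run following a reset \emph{accurate} if $\delta_t\le0.05$ throughout, including the reset, and the register values it uses are within a factor $e^{0.1}$ of the ideal ones. The bounds $1/3$ and $2/3$ then become $0.4$ and $0.6$. By \eqref{eq:B}, a vote among the leaves on a bit with value at most $0.4$ or at least $0.6$ goes the wrong way with probability at most $B^{-17}$. Accurate runs therefore have two properties.
\begin{itemize}
\item[(a)] After a wrong guess is checked, the valid bit has value at most $B^{-17}$ until the next reset. This follows from \eqref{eq:sound}.
\item[(b)] If the machine halts on the input, some fixed finite command sequence beginning with \textsf{reset} raises $\alpha_t$ above $0.6$. Use correct guesses, with the waiting times from \eqref{eq:complete}. The value of the valid bit stays at least $1-3B^{-17}-0.05$, and one round at the halt instruction sets the alarm.
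\end{itemize}
Almost surely, every finite command sequence occurs infinitely often.

\emph{Step 5: Accuracy on $\cE$.} Let $t_1\le\infty$ be the first time with $\alpha_t\ge0.6$. We have $\varepsilon_0\le\zeta$. On $\cE$, induction with \eqref{eq:decay} gives $\varepsilon_t\le B^{-18-2t}$ for $t\le t_1$. The error in \eqref{eq:noise} is then at most $2B^{-17-2t}$.

Let $E_t$ be the largest absolute difference between the natural logarithms of the actual and ideal value of a register. Then $E_0\le2\zeta$. No exact assignment increases this quantity, since $0\le x\psi'(x)/\psi(x)\le1$ on $(0,1]$. Ideal values at time $t+1$ are at least $64^{-t-1}\ge B^{-t-1}$. While $E_t\le0.1$, it follows that
$$
E_{t+1}\le E_t+6B^{-16-t}.
$$
So $E_t\le0.1$ up to time $t_1$, and all runs are accurate until then.

If the machine does not halt, every run that reaches a halt instruction contains a checked wrong guess. By (a) and induction, $\alpha_t\le2B^{-17}$ for all $t$. Hence $t_1=\infty$, $\varepsilon_t\to0$ and $Z_\infty=0$. If the machine halts, (b) rules out $t_1=\infty$. Step 2 then gives $Z_\infty=1$. This proves (ii).

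For (iii), suppose $Z_\infty=0$. By Step 3, the error in \eqref{eq:noise} tends to zero. In the input-free version, a reset overwrites every counter register with a constant. Every sufficiently late occurrence of the fixed sequence in (b) is therefore accurate. It raises the alarm, which contradicts Step 2. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ready}}\label{pf:ready}

Let $X_n$ be the history symbol along $S_1\cdots S_n$, and put $\varepsilon_n=\Pr(v(X_n)\le0)$. The proof of Theorem \ref{thm:mono} shows that $\varepsilon_n\to0$ with probability $C(W,Q_\Lambda)$. We work on this event.

Since $I(W)<1$, the support of $X_0$ contains some symbol together with its negative, possibly $0$. Minus steps preserve this property. From the first plus step on, we therefore have $\Pr(X_n=0)>0$.

Let $\pi_n$ be the law of $X_n$, and let $\kappa_n=\sum_\sigma\pi_n(\sigma)^2$. We show that $\kappa_n\to0$.

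A nonzero output and either one of its inputs determine the other input. By the Cauchy--Schwarz inequality, each nonzero output has probability at most $\kappa_n$. Thus $\kappa_{n+1}\le\max\{\kappa_n,\varepsilon_{n+1}\}$. For large $n$ we have $0<\pi_n(0)<1$, so $\kappa_n<1$. Hence $\bar\kappa\triangleq\limsup\kappa_n<1$.

Now take two independent outputs of one step. If all four inputs have $v>0$, the outputs agree only when their unordered input pairs agree. The latter has probability $2\kappa_n^2-\sum_\sigma\pi_n(\sigma)^4$. By Jensen's inequality, the last sum is at least $\kappa_n^3$. Therefore
$$
\kappa_{n+1}\le2\kappa_n^2-\kappa_n^3+4\varepsilon_n.
$$
The function $2x^2-x^3$ increases on $[0,1]$, so $\bar\kappa\le2\bar\kappa^2-\bar\kappa^3$. This says that $\bar\kappa(1-\bar\kappa)^2\le0$, and hence $\bar\kappa=0$.

So the largest atom of $\pi_n$ tends to zero, while the symbols with $v>0$ have total mass tending to one. For all large $n$, filling $2J$ classes one after another gives the partition required for readiness. Almost surely, infinitely many prefixes end with $\Lambda^2$ minus steps. All sufficiently late ones are ready. \hfill$\square$

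\end{document}
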